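\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{flushleft}
{\Large\bfseries Exact Logarithmic Rates of Kernel-Type Estimators for Light-Tailed Stationary Ergodic $m$-LENQD Sequences with Dominating Constant $M>1$}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bfseries Abstract}

Ba et al.\ (2026) state polynomial convergence rates for kernel estimators under $m$-linearly extended negative quadrant dependence ($m$-LENQD). We determine the true worst-case rates for stationary ergodic sequences with any dominating constant $M>1$, when the marginal density has a bounded second derivative and $E\exp(c|X_1|^\alpha)<\infty$ for some $c>0$ and $\alpha>1$. Put $\delta_n=(\log n)^{-(1-1/\alpha)}$. The empirical distribution function converges uniformly at rate $\delta_n$ almost surely, and a single mixing LENQD sequence has error of exactly this order for all large $n$. On that sequence, kernel density estimators with polynomially small bandwidths are not uniformly consistent. For $\alpha=2$ its marginal can be standard normal. Over all estimators, the minimax rates are $\delta_n^3$ for the distribution function, $\delta_n^2$ for the density and for the hazard rate on a fixed interval, and $\delta_n$ for a nondegenerate mode.

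\section{Introduction}

A convergence rate proved under a dependence condition raises two questions: whether the estimator can do better, and whether another estimator can. We study both questions for a condition of negative dependence that constrains only linear combinations of the observations.

Let $\{X_n,n\ge1\}$ have a common distribution function (d.f.) $F$ and density $f$. Given a kernel $k$, its integral $K(x)=\int_{-\infty}^xk$ and a bandwidth $h_n>0$, put
\begin{gather*}
F_n(x)=\frac1n\sum_{i=1}^n\mathbf 1\{X_i\le x\},\\
\widehat F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad
\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^nk\Big(\frac{x-X_i}{h_n}\Big).
\end{gather*}

Many polynomial rates are available for such estimators under negative dependence. Yang (2003) treated $F_n$ for negatively associated samples, and Wu et al.\ (2025) treated $\widehat F_n$ for asymptotically almost negatively associated samples. Li et al.\ (2018) studied density and hazard estimators for widely dependent samples. The conditions considered here were introduced by Li et al.\ (2023) and El Alem (2026), respectively.

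\begin{definition}
A sequence is LENQD with dominating constant $M\ge1$ if
\begin{align*}
P(U>x,V>y)&\le M\,P(U>x)P(V>y),\\
P(U\le x,V\le y)&\le M\,P(U\le x)P(V\le y)
\end{align*}
for all real $x,y$ whenever $U=\sum_{i\in I}s_iX_i$ and $V=\sum_{j\in J}s_jX_j$, where $I$ and $J$ are disjoint finite sets and the weights are all positive or all negative.
\end{definition}

\begin{definition}
Call a set of integers $m$-separated if its elements are at least $m$ apart. A sequence is $m$-LENQD with dominating constant $M$ if its restriction to each $m$-separated set is LENQD with that constant.
\end{definition}

For LENQD data, Li et al.\ (2024) considered Kaplan--Meier and hazard estimators, and El Alem et al.\ (2025) considered normal approximation. The closest work is Ba et al.\ (2026), which states almost sure rates for $\widehat F_n$, $\hat f_n$ and the associated hazard and mode estimators for all $m$-LENQD sequences with a smooth marginal. We know of no earlier minimax result for this class.

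We show that, for every $M>1$, those rates fail even for stationary mixing sequences with a normal marginal, and we find the rates that replace them. For stationary ergodic sequences with tails of order at most $\exp(-c|x|^\alpha)$, $\alpha>1$, they are powers of
\begin{equation}
\delta_n=(\log n)^{-1/\beta},\qquad \beta=\frac{\alpha}{\alpha-1}.
\end{equation}
The table gives the minimax rates over the class defined in Section \ref{sec2}.

\begin{center}
\begin{tabular}{lccc}
\toprule
Target & Stated by Ba et al. & Minimax rate & Case $\alpha=2$\\
\midrule
Distribution function & $(\log n/n)^{1/2}$ & $\delta_n^3$ & $(\log n)^{-3/2}$\\
Density, hazard rate & $(\log n/n)^{1/3}$ & $\delta_n^2$ & $(\log n)^{-1}$\\
Mode & $(\log n/n)^{1/6}$ & $\delta_n$ & $(\log n)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds need no mixing rate and no covariance condition. They hold because ergodicity and the LENQD inequalities force the empirical Laplace transform to converge at rate $n^{-1/2}$ on the real axis. Recovering $F$ from this information is a problem of analytic continuation. The resulting rates resemble those of supersmooth deconvolution (Carroll and Hall 1988; Fan 1991), although the data contain no measurement error. For the lower bounds, we hide slowly changing oscillations of the density from every linear combination of the observations with weights of one sign.

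\section{Assumptions and main results}\label{sec2}

We write $\|\cdot\|$ for the supremum norm on $\mathbb R$ and $\|\cdot\|_p$ for an $L^p$ norm. The letters $c$ and $C$ denote positive nonrandom constants that do not depend on $n$ and may change from line to line. Fix $\alpha\in(1,\infty)$ and $L>1$.

\begin{enumerate}[label=(A\arabic*)]
\item The sequence is strictly stationary, ergodic and $m$-LENQD with dominating constant $M$.
\item $E\exp(|X_1|^\alpha/L)\le L$, and $f$ is twice differentiable with $\|f''\|\le L$.
\item
\begin{enumerate}[label=(\roman*)]
\item $k$ is an absolutely continuous probability density with $\int uk(u)\,du=0$, $\int u^2k(u)\,du<\infty$ and $\|k'\|_1<\infty$.
\item $\tilde k(t)=\int e^{\ii tu}k(u)\,du$ has compact support.
\end{enumerate}
\item
\begin{enumerate}[label=(\roman*)]
\item $F(1)\le1-1/L$.
\item There is a point $\theta$ with $f(\theta)-f(x)\ge\min\{(x-\theta)^2,1\}/L$ for all $x$.
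\end{enumerate}
\end{enumerate}

\begin{remark}
Condition (A3)(i) is the kernel condition of Ba et al.\ (2026). The kernel $\frac3{2\pi}(\sin u/u)^4$ satisfies both parts of (A3). Condition (A4) is needed only for the hazard rate and the mode. Ergodicity cannot simply be omitted. An equal mixture of two i.i.d.\ sequences is LENQD with $M=2$, because $(a_1b_1+a_2b_2)/2\le2\cdot\frac{a_1+a_2}2\cdot\frac{b_1+b_2}2$ for nonnegative numbers. Its empirical d.f.\ converges to the d.f.\ of the selected component.
\end{remark}

We begin with the upper bounds. All proofs are in the Appendix.

\begin{theorem}\label{th1}
Assume (A1) and (A2). Almost surely, for all large $n$,
\[
\|F_n-F\|\le C\delta_n,
\]
where $C$ depends only on $\alpha$ and $L$. If also $h_n\to0$, the following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item Under (A3)(i), $\|\widehat F_n-F\|=O(\delta_n+h_n^2)$ and $\|\hat f_n-f\|=O(\delta_n/h_n+h_n^2)$.
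\item Under both parts of (A3), there is $C_0=C_0(\alpha,L,k)$ such that, if $h_n\ge C_0\delta_n$, then $\|\widehat F_n-F\|+\|\hat f_n-f\|=O(h_n^2)$.
\end{enumerate}
\end{theorem}

Call $f_0$ a \emph{reference density} if it is even and log-concave, has a bounded continuous second derivative with $f_0''(0)<0$, and satisfies
\[
C^{-1}e^{-C|x|^\alpha}\le f_0(x)\le Ce^{-|x|^\alpha/C}.
\]
The density proportional to $\exp\{-(1+x^2)^{\alpha/2}\}$ is an example. For $\alpha=2$, so is every centered normal density. Below, ``mixing'' has its ergodic-theoretic meaning, which implies ergodicity.

\begin{theorem}\label{th2}
For every $M>1$ and every reference density $f_0$, there is a strictly stationary mixing LENQD sequence with dominating constant $M$ and marginal density $f=f_0$ that has the following property. For each kernel satisfying (A3)(i) there are $c,C>0$ such that, almost surely, for all large $n$:
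\begin{enumerate}[label=(\roman*)]
\item $c\delta_n\le\|F_n-F\|\le C\delta_n$;
\item for all $h_n\le c\delta_n$, we have $\|\widehat F_n-F\|\ge c\delta_n$ and $\sup_{|x|\le1}|\hat f_n(x)-f(x)|\ge c$;
\item for all $h_n>0$, we have $\|\widehat F_n-F\|\ge c\delta_n^2$ and $\|\hat f_n-f\|\ge c\delta_n^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (iii) matches Theorem \ref{th1}(ii). It holds for all bandwidths simultaneously, so it covers cross-validation. Part (ii) covers the bandwidths $(\log n/n)^{1/6}$ and $n^{-1/5}$ used by Ba et al.\ (2026).
\end{remark}

\begin{remark}
The restriction $M>1$ is essential. If $M=1$, then $\sup_x\Var F_n(x)\le m/n$, and a grid of $n^{1/3}$ quantiles gives $\|F_n-F\|=O_P(n^{-1/3})$.

The same calculation locates a gap in the proofs of Ba et al.\ (2026). They quote from El Alem (2026) the assertion that monotone transformations preserve $m$-LENQD and its constant. If this were true, Lemma \ref{lem:var} below, applied to $\mathbf 1\{X_i\le x\}$, would give $\sup_x\Var F_n(x)=O(1/n)$ for the sequence of Theorem \ref{th2}. That contradicts part (i).
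\end{remark}

We next allow arbitrary estimators. Let $\mathcal P=\mathcal P(\alpha,L,m,M)$ be the set of laws of sequences satisfying (A1), (A2) and (A4). We call $\rho_n$ the \emph{minimax rate} of a problem if some estimator satisfies $\sup_{P\in\mathcal P}P(\text{error}>C\rho_n)\to0$, while for all large $n$ every estimator based on $X_1,\dots,X_n$ satisfies
\[
\sup_{P\in\mathcal P}P(\text{error}\ge c\rho_n)\ge1/3 .
\]

\begin{theorem}\label{th3}
There is $L_0=L_0(\alpha)$ such that, for all $L\ge L_0$, $m\ge1$ and $M>1$, the minimax rates on $\mathcal P$ in the supremum norm are $\delta_n^3$ for $F$ and $\delta_n^2$ for $f$.
\end{theorem}

The rate for $f$ is attained by $\hat f_n$ under (A3) with $h_n=C_0\delta_n$. The rate for $F$ is attained by $\widehat F_n$ with a signed kernel. By Theorem \ref{th2}(iii), kernels satisfying (A3)(i) do not attain it.

\section{Exact rates for the hazard rate and mode}

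\subsection{The hazard rate}

The hazard rate and its kernel estimator are
\[
r(x)=\frac{f(x)}{1-F(x)},\qquad \hat r_n(x)=\frac{\hat f_n(x)}{1-\widehat F_n(x)}.
\]
We measure the error uniformly on $[-1,1]$. An affine change of variable transfers the results to any other nondegenerate compact interval.

\begin{theorem}\label{th4}
\begin{enumerate}[label=(\roman*)]
\item Under (A1)--(A3) and (A4)(i), with $h_n=C_0\delta_n$,
\[
\sup_{|x|\le1}|\hat r_n(x)-r(x)|=O(\delta_n^2)\quad\text{a.s.}
\]
\item For the sequence of Theorem \ref{th2}, under (A3)(i) and $h_n=o(\delta_n)$,
\[
\liminf_{n\to\infty}\sup_{|x|\le1}|\hat r_n(x)-r(x)|>0\quad\text{a.s.}
\]
\item Under the conditions of Theorem \ref{th3}, the minimax rate for $r$ is $\delta_n^2$.
\end{enumerate}
\end{theorem}

\subsection{The mode}

Following Parzen (1962), let $\theta_n$ be a measurable maximizer of $\hat f_n$.

\begin{theorem}\label{th5}
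\begin{enumerate}[label=(\roman*)]
\item Under (A1)--(A3) and (A4)(ii), with $h_n=C_0\delta_n$, we have $|\theta_n-\theta|=O(\delta_n)$ a.s.
\item For every $M>1$ and every reference density $f_0$, there is a strictly stationary mixing LENQD sequence with dominating constant $M$ and marginal density $f_0$ such that
\[
\liminf_{n\to\infty}|\theta_n-\theta|/\delta_n>0\quad\text{a.s.}
\]
whenever (A3)(i) holds and $h_n+(nh_n^2)^{-1}=O(n^{-\gamma})$ for some $\gamma>0$.
\item Under the conditions of Theorem \ref{th3}, the minimax rate for $\theta$ is $\delta_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Reference densities satisfy all the conditions that Ba et al.\ (2026) place on $f$. Hence Theorems \ref{th2}, \ref{th4}(ii) and \ref{th5}(ii) give counterexamples to each of their four theorems, for every $m\ge1$ and $M>1$.
\end{remark}

\section{Construction of the examples}\label{sec4}

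All our lower bounds come from one model. Fix a reference density $f_0$ with d.f.\ $F_0$, and put $u=2F_0-1$.

\medskip\noindent\emph{The perturbations.}
Gelfand and Shilov (1968, Chapter IV, Sections 2 and 8) show that for every $\alpha>1$ there is a nonzero entire function $B$ with
\begin{equation}\label{eq:B}
|B(x+\ii y)|\le C\exp(-a|x|^\alpha+a'|y|^\alpha)
\end{equation}
for some $a,a'>0$. Translate it along the real axis so that $B(0)\ne0$, replace it by $B(z)B(-z)\overline{B(\bar z)}\,\overline{B(-\bar z)}$, and then dilate and normalize. We may thus assume that $B$ is real and even on $\mathbb R$, that $B(0)=1$, and that $a$ is so large that $(1+|x|)e^{-a|x|^\alpha}\le Cf_0(x)$. By Cauchy's estimates, $B'$ and $B''$ are bounded on $\mathbb R$. For $\alpha=2$ one can take $B(z)=e^{-az^2}$.

Let $v\ge0$ be a nonzero smooth function supported in $[1,3/2]$, and set
\[
\psi(x)=\int v(t)\sin(tx)\,dt,\qquad \psi_\ell(x)=\psi(2^\ell x),\qquad q_\ell=B\psi_\ell\quad(\ell\ge1).
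\]
Then $\psi$ is an odd Schwartz function with $\psi'(0)>0$ and $\int_0^\infty\psi=\int v(t)t^{-1}dt>0$. Since $|\psi(x)|\le C\min(|x|,1/|x|)$, the sum $\sum_\ell|\psi_\ell|$ is bounded. We multiply $v$ by a small constant so that $\sum_\ell|q_\ell|\le f_0$.

\medskip\noindent\emph{The environment.}
Let $N_\ell=\lceil\exp(c_*2^{\beta\ell})\rceil$ for $\ell\ge\ell_0$, with $c_*$ and $\ell_0$ from Lemma \ref{lem:q}. That lemma gives $\sum_\ell N_\ell^{-1}\le1/2$; from now on, sums over $\ell$ start at $\ell_0$. Take independent standard normal variables $Z_{i,\ell}$, $i\in\mathbb Z$, and put
\[
\xi_{i,\ell}=N_\ell^{-1/2}\sum_{j=0}^{N_\ell-1}Z_{i-j,\ell},\qquad
\gamma_\ell(i-j)=\Cov(\xi_{i,\ell},\xi_{j,\ell})=\Big(1-\frac{|i-j|}{N_\ell}\Big)_+ .
\]
Independently, let $\{W_i\}$ be a centered stationary Gaussian sequence with unit variance and
\begin{equation}\label{eq:W}
\Cov(W_i,W_j)=-\sum_\ell N_\ell^{-2}\gamma_\ell(i-j),\qquad i\ne j.
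\end{equation}
This is a covariance because the off-diagonal entries of each row have absolute sum at most $1/2$.

\medskip\noindent\emph{The observations.}
Choose $\varepsilon\in(0,1/3)$, a shift $\tau\in\mathbb R$ and amplitudes $a_\ell\in[0,1]$. Given the environment $(W,Z)$, let the $X_i$ be independent with densities
\begin{equation}\label{eq:p}
p_i=f_0+\frac\varepsilon2\Big\{\tanh(W_i)\,uf_0+\sech^2(W_i)\sum_\ell a_\ell\tanh\big(2^\ell(\xi_{i,\ell}+\tau)\big)\,q_\ell\Big\}.
\end{equation}
The function $p_i-f_0$ is odd and $|p_i-f_0|\le\varepsilon f_0$, so $p_i$ is a density. The marginal density is
\begin{equation}\label{eq:marg}
f=f_0+\sum_\ell a_\ell b_\ell(\tau)q_\ell,\qquad
b_\ell(\tau)=\frac\varepsilon2E\sech^2(W_1)\,E\tanh\big(2^\ell(\xi_{1,\ell}+\tau)\big).
\end{equation}
Each $b_\ell$ is odd, so $f=f_0$ when $\tau=0$.

\begin{proposition}\label{prop}
For every $M>1$ there is $\varepsilon=\varepsilon(M)$ such that, for all $\tau$ and all amplitudes in $[0,1]$, the sequence defined by \eqref{eq:p} is strictly stationary, mixing and LENQD with dominating constant $M$.
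\end{proposition}

The coefficient of $q_\ell$ changes very slowly, which creates positive dependence at spatial scale $2^{-\ell}$. The Laplace transform of $q_\ell$ is so small that, for linear combinations, the weak negative covariances \eqref{eq:W} compensate for this dependence.

\section{Conclusion}

For stationary ergodic $m$-LENQD sequences with $M>1$ and tails of order $\exp(-c|x|^\alpha)$, $\alpha>1$, uniform strong estimation is possible, but the optimal worst-case rates are logarithmic. They depend on the tail exponent and not on $m$ or $M$. Kernel estimators attain them with a logarithmic bandwidth and a suitable kernel whose Fourier transform has compact support. Since $1-1/\alpha\to0$ as $\alpha\downarrow1$, smoothness of $f$ alone guarantees no fixed power of $1/\log n$. We have not determined the exact rates for $\alpha\le1$ or for compactly supported marginals.

\section*{References}
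\begin{description}\itemsep=0pt
\item[] Ba, P., Z. Feng, J. Shi, and Y. Lyu. 2026. Uniform strong convergence of kernel-type estimators for $m$-LENQD sequences with applications. arXiv:2610.36496.
\item[] Bahadur, R. R., and R. Ranga Rao. 1960. On deviations of the sample mean. \textit{Annals of Mathematical Statistics} 31:1015--27.
\item[] Bobkov, S. G., and G. P. Chistyakov. 2014. Bounds on the maximum of the density for sums of independent random variables. \textit{Journal of Mathematical Sciences} 199:100--6.
\item[] Carroll, R. J., and P. Hall. 1988. Optimal rates of convergence for deconvolving a density. \textit{Journal of the American Statistical Association} 83:1184--6.
\item[] Eisner, T., B. Farkas, M. Haase, and R. Nagel. 2015. \textit{Operator Theoretic Aspects of Ergodic Theory}. Springer.
\item[] El Alem, M. K. 2026. Some results on $m$-linearly extended negative quadrant dependent random variables. \textit{Communications in Statistics--Theory and Methods} 55:434--46.
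\item[] El Alem, M. K., Z. Guessoum, A. Tatachak, and O. Sadki. 2025. On the convergence rate in the central limit theorem for linearly extended negative quadrant dependent random variables and its applications. arXiv:2509.15353.
\item[] Fan, J. 1991. On the optimal rates of convergence for nonparametric deconvolution problems. \textit{Annals of Statistics} 19:1257--72.
\item[] Feller, W. 1971. \textit{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
\item[] Gelfand, I. M., and G. E. Shilov. 1968. \textit{Generalized Functions}, Vol.\ 2. Academic Press.
\item[] Houdr\'e, C., V. P\'erez-Abreu, and D. Surgailis. 1998. Interpolation, correlation identities, and inequalities for infinitely divisible variables. \textit{Journal of Fourier Analysis and Applications} 4:651--68.
\item[] Joag-Dev, K., M. D. Perlman, and L. D. Pitt. 1983. Association of normal random variables and Slepian's inequality. \textit{Annals of Probability} 11:451--5.
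\item[] Li, Y. M., W. C. Pang, Z. Q. Feng, and N. Li. 2023. On the linearly extended negative quadrant dependent random variables and its inequalities. \textit{Communications in Statistics--Theory and Methods} 52:8696--711.
\item[] Li, Y. M., W. C. Pang, Z. Q. Feng, and N. Li. 2024. Asymptotic properties of Kaplan--Meier estimator and hazard estimator for censored survival time with LENQD data. \textit{Statistical Theory and Related Fields} 8:107--16.
\item[] Li, Y. M., Y. Zhou, and C. Liu. 2018. On the convergence rates of kernel estimator and hazard estimator for widely dependent samples. \textit{Journal of Inequalities and Applications} 2018:71.
\item[] Lov\'asz, L., and S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. \textit{Random Structures and Algorithms} 30:307--58.
\item[] Parzen, E. 1962. On estimation of a probability density function and mode. \textit{Annals of Mathematical Statistics} 33:1065--76.
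\item[] Tsybakov, A. B. 2009. \textit{Introduction to Nonparametric Estimation}. Springer.
\item[] Wu, S. P., Y. Wu, W. Z. Yang, and X. J. Wang. 2025. The uniformly strong consistency of kernel-type distribution estimator under asymptotically almost negatively associated samples. \textit{Statistical Theory and Related Fields} 9:124--40.
\item[] Yang, S. C. 2003. Consistency of nearest neighbor estimator of density function for negative associated samples. \textit{Acta Mathematicae Applicatae Sinica} 26:385--94.
\end{description}

\appendix
\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}

Lemmas \ref{lem:var} and \ref{lem:cf} give the upper bounds. Lemmas \ref{lem:local}--\ref{lem:q} give Proposition \ref{prop}, and Lemma \ref{lem:frozen} describes the sample paths of the examples. The first proof is a conditional form of the familiar tensor power argument.

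\begin{lemma}\label{lem:var}
Assume (A1) and $Ee^{sX_1}<\infty$ for all real $s$; no density is required. Then, for every real $s$,
\[
\Var\Big(\sum_{i=1}^ne^{sX_i}\Big)\le\big((2m-1)n+M^2\big)Ee^{2sX_1}.
\]
\end{lemma}

\begin{proof}
Fix $s\ne0$ and realize the sequence on $\mathbb R^{\mathbb Z}$ with shift $T$. Let $\mathcal K$ be the Kronecker $\sigma$-field, so that $L^2(\mathcal K)$ is the closed span of the eigenfunctions of $T$. For a vector orthogonal to this span, correlations tend to zero along a set of times of density one (Koopman--von Neumann; see Eisner et al.\ 2015). The times $t$ at which the $t$th powers of finitely many eigenvalues are all close to $1$ have positive lower density. By separability, there is therefore a sequence of times $t\to\infty$ along which
\begin{equation}\label{eq:weak}
E[(Y\circ T^t)Y']\to E[E(Y\mid\mathcal K)Y']\qquad\text{for all }Y,Y'\in L^2.
\end{equation}

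\emph{Step 1: a conditional inequality.} For finite $I\subset\mathbb Z$, put $e_I=\exp(s\sum_{i\in I}X_i)$ and $\bar e_I=E(e_I\mid\mathcal K)$. These variables have all moments. Call $(I,J)$ admissible if $I,J$ are disjoint, possibly empty, and $I\cup J$ is $m$-separated. Integrating the upper quadrant inequality against $e^{x+y}dx\,dy$ gives $Ee_Ie_J\le M\,Ee_I\,Ee_J$.

Take admissible pairs $(I_1,J_1),\dots,(I_d,J_d)$. Translate them by widely separated times $t_1\gg\dots\gg t_d$, and apply this inequality to the unions. Let $t_1,\dots,t_d$ tend to infinity, in that order, along the sequence in \eqref{eq:weak}. We obtain
\begin{equation}\label{eq:good}
E\Big[\mathbf 1_\Omega\prod_{l=1}^d\bar e_{I_l\cup J_l}\Big]\le M\,E\Big[\mathbf 1_\Omega\prod_{l=1}^d\bar e_{I_l}\Big]E\Big[\mathbf 1_\Omega\prod_{l=1}^d\bar e_{J_l}\Big]
\end{equation}
when $\Omega$ is the whole space. Call $\Omega\in\mathcal K$ \emph{good} if $P(\Omega)\ge1/M$ and \eqref{eq:good} holds for every finite list of admissible pairs.

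\emph{Step 2: making the conditional means constant.} Put $Y_i=\bar e_{\{i\}}$, and let $\Omega$ be good. Take $p$ copies of $(\{i\},\emptyset)$ and $p$ copies of $(\emptyset,\{i\})$ in \eqref{eq:good}. With $\mu_p=M\,E\mathbf 1_\Omega Y_i^p$, this gives $\mu_{2p}\le\mu_p^2$. By iteration,
\[
0<y_i:=\operatorname*{ess\,sup}_\Omega Y_i=\lim_{j\to\infty}\mu_{2^jp}^{1/(2^jp)}\le\mu_p^{1/p}<\infty.
\]
Thus $E\mathbf 1_\Omega(Y_i/y_i)^p\ge1/M$ for all $p$, so $\Omega'=\Omega\cap\{Y_i=y_i\}$ has probability at least $1/M$. Append the same $2p$ pairs to an arbitrary list in \eqref{eq:good}, divide by $y_i^{2p}$ and let $p\to\infty$. Dominated convergence shows that $\Omega'$ is good.

Decreasing countable intersections of good events are good. Treating the $i\in\mathbb Z$ in turn, we find a good event $\Omega_*$ on which every $Y_i$ equals a constant $y_i$.

\emph{Step 3: removing $M$.} For $|i-j|\ge m$, take $p$ copies of $(\{i\},\{j\})$ in \eqref{eq:good}. Then $E\mathbf 1_{\Omega_*}\bar e_{\{i,j\}}^{\,p}\le M(y_iy_j)^p$ for all $p$. Hence $\bar e_{\{i,j\}}\le Y_iY_j$ a.s.\ on $\Omega_*$. The event that this holds for all such $i,j$ is shift invariant and has positive probability. By ergodicity,
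\[
\Cov(e^{sX_i},e^{sX_j}\mid\mathcal K)\le0\quad\text{a.s.},\qquad|i-j|\ge m.
\]
Consequently $E\Var(\sum_{i=1}^ne^{sX_i}\mid\mathcal K)\le(2m-1)nEe^{2sX_1}$.

The stationary ergodic sequence $(Y_i)$ equals $(y_i)$ with probability at least $1/M$. All shifts of $(y_i)$ have that same probability, so $(y_i)$ has a period of at most $M$. By ergodicity, $(Y_i)$ is a.s.\ one of these shifts. Thus $\sum_{i=1}^nY_i$ is a constant plus fewer than $M$ of the $Y_i$, and its variance is at most $M^2Ee^{2sX_1}$. Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cf}
Assume (A1) and (A2). Let $\varphi_n$ and $\varphi$ be the characteristic functions of $F_n$ and $F$. There is $c_0=c_0(\alpha,L)>0$ such that, with $\omega_n=c_0/\delta_n$, the quantity
\[
\Delta_n=\int_{-\omega_n}^{\omega_n}\frac{|\varphi_n(t)-\varphi(t)|}{|t|}\,dt
\]
satisfies $E\Delta_n\le C(\alpha,L,m,M)n^{-1/6}$ and $\Delta_n=O(n^{-1/25})$ a.s.
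\end{lemma}

\begin{proof}
Young's inequality gives $Ee^{2R|X_1|}\le L\exp(2\kappa R^\beta)$ for all $R>0$, with $\kappa=\kappa(\alpha,L)$. Define $R$ by $\kappa R^\beta=\frac1{16}\log n$, and put $\omega_n=R/3$. The $L^2$-valued entire function
\[
D(z)=\frac1n\sum_{j=1}^ne^{zX_j}-Ee^{zX_1}
\]
has norm at most $Cn^{1/16}$ for $|z|\le R$. By Lemma \ref{lem:var}, its norm on $[-R,R]$ is at most $Cn^{1/16-1/2}$.

In the upper or lower half-disc of radius $R$, the harmonic measure of the diameter at $\ii t$ is $1-\frac4\pi\arctan(|t|/R)$. This exceeds $1/2$ for $|t|\le R/3$. The two-constants theorem, applied to the inner products of $D$ with unit vectors, gives $\|D(\ii t)\|_2\le Cn^{-3/16}$ for $|t|\le\omega_n$. Also $\|D(\ii t)\|_2\le|t|\,\|X_1\|_2$. Integrating the smaller bound yields $E\Delta_n\le Cn^{-3/16}\log n\le Cn^{-1/6}$.

For $n_j=j^{24}$, Markov's inequality and the Borel--Cantelli lemma give $\Delta_{n_j}\le1/j$ eventually, a.s. For $n_{j-1}<n\le n_j$,
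\[
|\varphi_n(t)-\varphi_{n_j}(t)|\le2|t|\,\frac{n_j-n}{n_j}\max_{i\le n_j}|X_i|,
\]
and the maximum is $O(\log n)$ a.s.\ by (A2). Hence $\Delta_n\le\Delta_{n_j}+O(\omega_nj^{-1}\log n)=O(n^{-1/25})$.
\end{proof}

The next lemma uses three known facts. Convolution preserves log-concavity. A log-concave density with standard deviation $\sigma$ is at most $1/\sigma$ (Lov\'asz and Vempala 2007, Lemma 5.5), so its total variation is at most $2/\sigma$. Finally, if independent variables have densities bounded by numbers $A_i$, their sum has density at most $C(\sum A_i^{-2})^{-1/2}$, with $C$ absolute (Bobkov and Chistyakov 2014).

\begin{lemma}\label{lem:local}
Let $Y_1^0,\dots,Y_d^0$ be independent with log-concave densities $g_i$. Let $Y_1,\dots,Y_d$ be independent with densities between $(1-\varepsilon)g_i$ and $(1+\varepsilon)g_i$, where $0<\varepsilon\le1$. Write $S^0$ and $S$ for the two sums, and $\sigma^2=\Var S^0$. For some real $b$, the distribution functions of $S-b$ and $S^0$ differ by at most $C\varepsilon^{1/3}$, and their densities differ a.e.\ by at most $C\varepsilon^{1/3}/\sigma$. The constant $C$ is absolute.
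\end{lemma}

\begin{proof}
Assume $\sigma=1$ and put $\sigma_i^2=\Var Y_i^0$. For an index set $J$, let $S_J$, $S_J^0$ and $\sigma_J^2$ be the sums of $Y_i$, $Y_i^0$ and $\sigma_i^2$ over $J$. Write $d_K$ for the supremum distance between distribution functions.

The density of $Y_i$ is $(1-\varepsilon)g_i+\varepsilon g_i^*$, where $g_i^*\le2g_i$ is a density. So we can obtain $Y_i$ from $Y_i^0$ by replacing it, with probability $\varepsilon$, by an independent draw from $g_i^*$. Then $E(Y_i-Y_i^0)^2\le3\varepsilon\sigma_i^2$. With $b_J=E(S_J-S_J^0)$, Chebyshev's inequality gives $P(|S_J-b_J-S_J^0|>\varepsilon^{1/3}\sigma_J)\le3\varepsilon^{1/3}$. Since $S_J^0$ has density at most $1/\sigma_J$,
\begin{equation}\label{eq:dk}
d_K(S_J-b_J,S_J^0)\le4\varepsilon^{1/3}.
\end{equation}
This also holds, trivially, for empty $J$.

If some $\sigma_i^2\ge1/3$, let $I=\{i\}$. Otherwise choose $I$ with $1/3\le\sigma_I^2\le2/3$. Let $J$ be the complement of $I$. We change the two partial sums in turn. Recall that convolving a function of total variation $V$ with two laws gives functions that differ by at most $V$ times the $d_K$ distance of the laws.

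First replace $S_J-b_J$ by $S_J^0$ in $S_I+S_J-b_J$. Condition on the set of indices in $I$ that were redrawn. With probability at least $1-6\varepsilon$, the other indices in $I$ carry variance at least $1/6$. The conditional density of $S_I$ then has a log-concave convolution factor with that variance, so its total variation is at most $2\sqrt6$. By \eqref{eq:dk}, the conditional density of the whole sum changes by at most $C\varepsilon^{1/3}$. On the remaining event, each summand in $I$ still has conditional density at most $2/\sigma_i$. The Bobkov--Chistyakov bound shows that this event contributes at most $C\varepsilon$.

Next replace $S_I$. In the first case, replace it by $S_I^0$ without a shift. The density of the sum changes by at most $\varepsilon$ times the density of $S^0$, which is at most $1$. In the second case, replace $S_I-b_I$ by $S_I^0$. The density of $S_J^0$ has total variation at most $2\sqrt3$, so \eqref{eq:dk} for $I$ bounds the change by $C\varepsilon^{1/3}$. Each of the two replacements changes the distribution function by at most $4\varepsilon^{1/3}$.
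\end{proof}

We now express tail probabilities through Laplace transforms, with a relative error that is uniform in the threshold and in the number of summands. The method is exponential tilting, as in Bahadur and Ranga Rao (1960).

\begin{lemma}\label{lem:tail}
For every $\eta\in(0,1)$ there is $\varepsilon\in(0,1/3)$ with the following property. In the setting of Lemma \ref{lem:local}, suppose that the $g_i$ are positive on $\mathbb R$ and have finite Laplace transforms on $\mathbb R$. For $\lambda>0$ put
\[
Q(\lambda)=\sup_t\frac{e^{\lambda t}P(S^0>t)}{Ee^{\lambda S^0}},\qquad\text{and let}\qquad H(x)=\inf_{\lambda>0}Q(\lambda)e^{-\lambda x}Ee^{\lambda S}.
\]
Then $(1-\eta)H(x)\le P(S>x)\le(1+\eta)H(x)$ for all real $x$.
\end{lemma}

\begin{proof}
Put $G_\lambda(t)=e^{\lambda t}P(S>t)/Ee^{\lambda S}$, and define $G_\lambda^0$ from $S^0$ in the same way. Under the law tilted by $e^{\lambda S}$, the number $G_\lambda(t)$ is the expectation of $e^{-\lambda(S-t)}\mathbf 1\{S>t\}$. As a function of $S$, this has total variation $2$ and integral $1/\lambda$.

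Tilting preserves independence and log-concavity, and it leaves the density ratios of the summands within $1\pm3\varepsilon$. Let $\sigma_\lambda^2$ be the tilted variance of $S^0$. Lemma \ref{lem:local} gives $b=b(\lambda)$ with
\[
\sup_t|G_\lambda(t)-G_\lambda^0(t-b)|\le C\varepsilon^{1/3}\min\{1,(\lambda\sigma_\lambda)^{-1}\}.
\]
By Chebyshev's inequality, the tilted law of $S^0$ gives mass at least $3/(4\lceil4\lambda\sigma_\lambda\rceil)$ to some interval of length at most $1/\lambda$. Evaluating $G^0_\lambda$ at its left endpoint shows that $Q(\lambda)\ge c\min\{1,(\lambda\sigma_\lambda)^{-1}\}$, with $c$ absolute. So we can choose $\varepsilon$, depending only on $\eta$, such that
\begin{equation}\label{eq:G}
\sup_t|G_\lambda(t)-G^0_\lambda(t-b)|\le\tfrac\eta3Q(\lambda)\qquad\text{for all }\lambda>0.
\end{equation}
In particular $G_\lambda(x)\le(1+\eta)Q(\lambda)$ for every $\lambda$, which is the upper bound.

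For the lower bound, consider the suprema of $e^{\lambda(t-x)}P(S>t)$ over $t\le x$ and over $t\ge x$. Both are finite and convex in $\lambda>0$, hence continuous. As $\lambda\downarrow0$ they tend to $1$ and to $P(S>x)<1$, respectively. As $\lambda\to\infty$ the first is at most $1$ and the second tends to infinity. So they agree at some $\lambda>0$.

For this $\lambda$, the continuous function $G_\lambda$, which vanishes at $\pm\infty$, attains its maximum at points $t_1\le x\le t_2$. By \eqref{eq:G}, that maximum is at least $(1-\eta/3)Q(\lambda)$. Hence $G_\lambda^0(t_j-b)\ge(1-2\eta/3)Q(\lambda)$ for $j=1,2$. Since $G^0_\lambda$ is log-concave, the same bound holds at $x-b$. Using \eqref{eq:G} again, $G_\lambda(x)\ge(1-\eta)Q(\lambda)$. Therefore $P(S>x)\ge(1-\eta)H(x)$.
\end{proof}

From now on we use the notation of Section \ref{sec4}, and we put
\[
\Lambda(s)=\int e^{sx}f_0\,dx,\qquad A(s)=\int e^{sx}uf_0\,dx,\qquad A_\ell(s)=\int e^{sx}q_\ell\,dx.
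\]

\begin{lemma}\label{lem:q}
The number $A(s)$ has the sign of $s$. There are $c_*>0$ and $\ell_0\ge1$ such that $N_\ell=\lceil\exp(c_*2^{\beta\ell})\rceil$ satisfies $\sum_{\ell\ge\ell_0}N_\ell^{-1}\le1/2$ and
\begin{equation}\label{eq:small}
|A_\ell(s)|\le\frac{|A(s)|}{2^{\ell+1}N_\ell}\qquad(s\in\mathbb R,\ \ell\ge\ell_0).
\end{equation}
Moreover, as $\nu\to\infty$,
\begin{equation}\label{eq:orth}
2^\nu\int\psi_\nu q_\nu\to\|\psi\|_2^2,\qquad
\Big|\int\psi_\nu uf_0\Big|+\sum_{\ell\ne\nu}\Big|\int\psi_\nu q_\ell\Big|=O(4^{-\nu}).
\end{equation}
\end{lemma}

\begin{proof}
For real $s,\omega$ and $j\in\{0,1\}$, we have
\begin{equation}\label{eq:contour}
\Big|\int x^je^{(s+\ii\omega)x}B(x)\,dx\Big|\le Ce^{-c|\omega|^\beta}\Lambda(s).
\end{equation}
Indeed, move the contour to $\mathbb R+\ii y$. By \eqref{eq:B} and the choice of $a$, the left side is at most $C(1+|y|)e^{-\omega y+a'|y|^\alpha}\Lambda(s)$. Now take $y$ of the sign of $\omega$ with $a'|y|^{\alpha-1}=|\omega|/2$.

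The frequencies of $\psi_\ell$ have modulus in $[2^\ell,\frac32\,2^\ell]$. So \eqref{eq:contour} bounds both $|A_\ell(s)|$ and $|A_\ell'(s)|$ by $C\exp(-c2^{\beta\ell})\Lambda(s)$. Since $A_\ell(0)=0$,
\[
|A_\ell(s)|\le C\exp(-c2^{\beta\ell})\min(|s|,1)\Lambda(s).
\]
The ratio $A/\Lambda$ vanishes at $0$. Its derivative is the covariance of $u(X)$ and $X$ under the density $e^{sx}f_0(x)/\Lambda(s)$, which is positive. Hence $A(s)$ has the sign of $s$, and $|A(s)|\ge c\min(|s|,1)\Lambda(s)$. Taking $c_*$ small and then $\ell_0$ large gives \eqref{eq:small} and the bound on $\sum N_\ell^{-1}$.

The limit in \eqref{eq:orth} follows from $B(0)=1$ by a change of variable. The bound on $\int\psi_\nu uf_0$ follows from $|u(x)|\le C|x|$. For $\ell\ne\nu$, the frequencies of $\psi_\nu\psi_\ell$ have modulus at least $2^{\max(\ell,\nu)}/4$. By \eqref{eq:contour}, $|\int\psi_\nu q_\ell|\le C\exp(-c2^{\beta\max(\ell,\nu)})$, and summation completes the proof.
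\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The Gaussian sequence $W$ has summable covariances, so it is mixing. We can generate $X_i$ by applying the quantile function of $p_i$ to an independent uniform variable. Then $X$ is a factor of the product of $W$ and an i.i.d.\ sequence, so it is stationary and mixing.

Choose $\eta$ with $(1+\eta)^2/(1-\eta)^2\le M$, and take $\varepsilon$ from Lemma \ref{lem:tail}. Truncating the sum over $\ell$ in \eqref{eq:p} gives conditional densities that converge in $L^1$ to $p_i$. We may therefore assume that this sum is finite. Let $U=\sum_{i\in I}s_iX_i$ and $V=\sum_{j\in J}s_jX_j$, with $I,J$ disjoint and nonempty. Suppose first that the weights are positive, and fix $x,y$.

Put $R_i(s)=\int e^{st}p_i(t)\,dt$. Apply Lemma \ref{lem:tail} conditionally on the environment, with $g_i(t)=f_0(t/s_i)/|s_i|$. It shows that $P(U>x\mid W,Z)$ lies between $(1-\eta)\Phi$ and $(1+\eta)\Phi$, where
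\[
\Phi=\inf_{\lambda>0}Q(\lambda)e^{-\lambda x}\prod_{i\in I}R_i(\lambda s_i)
\]
and $Q$ is nonrandom. Define $\Psi$ in the same way for $\{V>y\}$. We claim that $\Cov(\Phi,\Psi)\le0$.

For $s>0$, formula \eqref{eq:p} and the bound \eqref{eq:small} give
\begin{align*}
\frac{\partial R_i(s)}{\partial W_i}&\ge\frac\varepsilon2\sech^2(W_i)\Big(A(s)-2\sum_\ell|A_\ell(s)|\Big)\ge\frac\varepsilon4\sech^2(W_i)A(s),\\
\Big|\frac{\partial R_i(s)}{\partial\xi_{i,\ell}}\Big|&\le\frac\varepsilon2\sech^2(W_i)\,2^\ell|A_\ell(s)|\le\frac{\varepsilon}{4N_\ell}\sech^2(W_i)A(s).
\end{align*}
Thus $R_i(s)$ is nondecreasing in each direction $\partial_{W_i}\pm N_\ell\partial_{\xi_{i,\ell}}$. Products of positive functions and infima preserve this property, so $\Phi$ and $\Psi$ have it. They are bounded by $(1-\eta)^{-1}$. They are also continuous, since $R_i(s)\ge\Lambda(s)/2$ and $|A(s)|\le\Lambda(s)$ make $\log R_i(s)$ Lipschitz uniformly in $s$. By mollification, it suffices to prove the claim when $\Phi$ and $\Psi$ are smooth with bounded gradients, depend on the indices in $I$ and $J$ respectively, and satisfy
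\begin{equation}\label{eq:cone}
|\partial_{\xi_{i,\ell}}\Phi|\le N_\ell^{-1}\partial_{W_i}\Phi,\qquad
|\partial_{\xi_{j,\ell}}\Psi|\le N_\ell^{-1}\partial_{W_j}\Psi .
\end{equation}

We use Gaussian interpolation, as in Joag-Dev et al.\ (1983). If $\zeta,\zeta'$ are independent centered Gaussian vectors with covariance matrix $\Sigma$, then
\[
\Cov(\Phi(\zeta),\Psi(\zeta))=\int_0^1E\big\langle\Sigma\nabla\Phi(\zeta),\nabla\Psi\big(t\zeta+\sqrt{1-t^2}\,\zeta'\big)\big\rangle\,dt;
\]
see Houdr\'e et al.\ (1998). By \eqref{eq:W}, the inner product here equals
\[
\sum_{i\in I}\sum_{j\in J}\sum_\ell\gamma_\ell(i-j)\Big(\partial_{\xi_{i,\ell}}\Phi\;\partial_{\xi_{j,\ell}}\Psi-N_\ell^{-2}\,\partial_{W_i}\Phi\;\partial_{W_j}\Psi\Big).
\]
By \eqref{eq:cone}, this is nonpositive wherever the two gradients are evaluated. The claim follows.

Conditional independence now yields
\[
P(U>x,V>y)\le(1+\eta)^2E\Phi\,E\Psi\le\frac{(1+\eta)^2}{(1-\eta)^2}P(U>x)P(V>y).
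\]
For negative weights, $\Phi$ and $\Psi$ are both nonincreasing in the same directions, and the covariance argument applies to $-\Phi$ and $-\Psi$. The lower quadrant inequality follows by changing the signs of all weights, since $U$ and $V$ have densities.
\end{proof}

In what follows, $\varepsilon=\varepsilon(M)$, and $\nu=\nu(n)$ is the least $\ell\ge\ell_0$ with $N_\ell\ge n^2$. Then $c\delta_n\le2^{-\nu}\le C\delta_n$.

\begin{lemma}\label{lem:frozen}
In \eqref{eq:p}, let $\tau=0$ and $2^{-\ell/2}\le a_\ell\le1$. Put $\bar p_n=n^{-1}\sum_{i=1}^np_i$. Almost surely, for all large $n$,
\begin{equation}\label{eq:frozen}
\sup_x\Big|F_n(x)-\int_{-\infty}^x\bar p_n\Big|\le C\sqrt{\frac{\log n}n},\qquad
\Big|\int\psi_\nu(\bar p_n-f_0)\Big|\ge c\,a_\nu2^{-\nu}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the environment and apply Hoeffding's inequality at the quantiles of $\bar p_n$ of orders $j/n$, $1\le j<n$. Monotonicity and the Borel--Cantelli lemma give the first bound.

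Next, $P(|\xi_{0,\ell}|\le2^{1-\ell})\le2^{1-\ell}$. For $1\le i\le\sqrt{N_\ell}$, the variance of $\xi_{i,\ell}-\xi_{0,\ell}$ is at most $2N_\ell^{-1/2}$. Hence
\[
P\Big(\max_{1\le i\le\sqrt{N_\ell}}|\xi_{i,\ell}-\xi_{0,\ell}|>2^{-\ell}\Big)\le2\sqrt{N_\ell}\exp\big(-4^{-\ell-1}\sqrt{N_\ell}\big).
\]
Both bounds are summable in $\ell$. So almost surely, for all large $n$, the numbers $2^\nu\xi_{i,\nu}$, $1\le i\le n$, have a common sign and modulus at least $1$. The coefficient of $q_\nu$ in $\bar p_n$ then has modulus at least
\[
\frac\varepsilon2a_\nu\tanh(1)\,\frac1n\sum_{i=1}^n\sech^2(W_i).
\]
By the ergodic theorem, this exceeds $ca_\nu$ for large $n$. The coefficients of $uf_0$ and of the other $q_\ell$ have modulus at most $1$. Since $4^{-\nu}=o(a_\nu2^{-\nu})$, the second bound follows from \eqref{eq:orth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Integrating $f(x+t)+f(x-t)\ge2f(x)-Lt^2$ over $[0,1]$ bounds $\|f\|$ in terms of $L$. Taylor's formula then bounds $\|f'\|$. Esseen's smoothing inequality (Feller 1971, Section XVI.3) gives
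\[
\|F_n-F\|\le\frac{\Delta_n}\pi+\frac{24\|f\|}{\pi\omega_n},
\]
and Lemma \ref{lem:cf} proves the first assertion.

By Taylor's formula, $\|E\widehat F_n-F\|+\|E\hat f_n-f\|\le Ch_n^2$. Integration by parts, as in Ba et al.\ (2026), gives
\[
\|\widehat F_n-E\widehat F_n\|\le\|F_n-F\|,\qquad\|\hat f_n-E\hat f_n\|\le\|k'\|_1\|F_n-F\|/h_n.
\]
This proves (i).

For (ii), choose $C_0$ so that $\tilde k$ vanishes outside $[-c_0C_0,c_0C_0]$. If $h_n\ge C_0\delta_n$, then $\tilde k(h_nt)=0$ for $|t|>\omega_n$. By Fourier inversion,
\begin{equation}\label{eq:band}
\|\widehat F_n-E\widehat F_n\|\le\|k\|_1\Delta_n,\qquad
\|\hat f_n-E\hat f_n\|\le\|k\|_1\,\omega_n\Delta_n.
\end{equation}
By Lemma \ref{lem:cf}, both terms are a.s.\ of smaller order than every power of $\delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Take $\tau=0$ and $a_\ell=1$ for all $\ell$. By Proposition \ref{prop} and \eqref{eq:marg}, the sequence has the stated dependence properties and marginal. It satisfies (A1), and (A2) for some $L$.

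Put $g=\psi_\nu$, so that $\|g^{(j)}\|_1=2^{(j-1)\nu}\|\psi^{(j)}\|_1$. By \eqref{eq:frozen} and integration by parts, almost surely for large $n$,
\begin{equation}\label{eq:coef}
\|g'\|_1\|F_n-F\|\ge\Big|\int g\,d(F_n-F)\Big|\ge c2^{-\nu}.
\end{equation}
Together with Theorem \ref{th1}, this proves (i).

Write $h=h_n$ and $g_h(x)=\int g(x+ht)k(t)\,dt$. Then $\int g\hat f_n=\int g_h\,dF_n$. By (i),
\[
\Big|\int(g_h-g)\,dF_n\Big|\le\|g_h'-g'\|_1\|F_n-F\|+\|g_h-g\|_1\|f\|\le Ch(2^\nu\delta_n+1)\le Ch.
\]
If $h\le c_1\delta_n$ with $c_1$ small, \eqref{eq:coef} therefore gives $|\int g(\hat f_n-f)|\ge c2^{-\nu}$. This integral is at most $C\|\widehat F_n-F\|$ in modulus. It is also at most
\[
\|g\|_1\sup_{|x|\le1}|\hat f_n-f|+2\sup_{|x|>1}|g|\le C2^{-\nu}\sup_{|x|\le1}|\hat f_n-f|+o(2^{-\nu}).
\]
This proves (ii), and also (iii) for $h\le c_1\delta_n$.

For larger $h$, take a smooth even $\chi\ge0$ supported in $[-1,1]$ with $\chi(0)>0$. The function $w(x)=\int\chi(t)\varphi(t)e^{\ii tx}dt$ is a fixed real Schwartz function, since $\varphi$ is smooth, real and even. Uniformly in $h$,
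\[
\int w(f-\hat f_n)=\int\chi(t)\varphi(t)^2\big(1-\operatorname{Re}\tilde k(ht)\big)\,dt+O(\Delta_n).
\]
The integral on the right is continuous and positive for $h>0$. It is asymptotic to a positive multiple of $h^2$ as $h\to0$, and it has a positive limit as $h\to\infty$. Hence it is at least $c\min(h^2,1)$. For $h\ge c_1\delta_n$, Lemma \ref{lem:cf} now gives $\int w(f-\hat f_n)\ge c\delta_n^2$. The left side is bounded by both $\|w\|_1\|\hat f_n-f\|$ and $\|w'\|_1\|\widehat F_n-F\|$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
\emph{Upper bounds.} By Lemma \ref{lem:cf}, $\sup_{P\in\mathcal P}P(\Delta_n>n^{-1/24})\to0$. With $h_n=C_0\delta_n$, the bias bound and \eqref{eq:band} give the rate $\delta_n^2$ for $f$, uniformly on $\mathcal P$. For $F$, use a real Schwartz kernel whose Fourier transform has compact support and equals $1$ near $0$. Its first two moments vanish, so the bias of $\widehat F_n$ is at most $C\|f''\|h_n^3$. The bound \eqref{eq:band} still holds.

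\emph{Lower bounds.} We use Le Cam's two-point method (Tsybakov 2009, Chapter 2). Fix $f_0\propto\exp\{-(1+x^2)^{\alpha/2}\}$. In \eqref{eq:p}, take $a_\nu=a_*4^{-\nu}$ with a small constant $a_*\in(0,1)$, and let all other amplitudes vanish. Let $P_\pm$ be the laws for $\tau=\pm1/4$. Both satisfy (A1), for every $m$, by Proposition \ref{prop}. By \eqref{eq:marg}, their marginal densities are
\[
f_\pm=f_0\pm d_\nu4^{-\nu}q_\nu,\qquad d_\nu=a_*b_\nu(1/4)\le a_*,
\]
and $d_\nu$ has a positive limit.

We check (A2) and (A4). We have $f_0/2\le f_\pm\le2f_0$ and $\|4^{-\nu}q_\nu''\|\le C$, which give (A2) and (A4)(i). Choose $\rho>0$ and then $a_*$ so that $f_\pm''\le-c$ on $[-\rho,\rho]$. Since $f_\pm\to f_0$ uniformly, we also have $f_\pm(x)\le f_\pm(0)-c$ for $|x|\ge\rho$ and large $n$. Hence $f_\pm$ has a unique mode $\theta_\pm\in(-\rho,\rho)$, and (A4)(ii) holds. These constants depend only on $\alpha$. So $P_\pm\in\mathcal P$ for $L\ge L_0(\alpha)$ and large $n$.

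Adding $\tau$ to every $\xi_{i,\nu}$ amounts to adding $\tau N_\nu^{-1/2}$ to every $Z_{i,\nu}$. The sample uses at most $2N_\nu$ of the $Z_{i,\nu}$. Thus its two laws are the images, under one Markov kernel, of two Gaussian laws with identity covariance whose means are at distance at most $\sqrt2/2$. The two error probabilities of any test therefore have sum at least $2P(Z_{1,\nu}>\sqrt2/4)>2/3$. It follows that any estimator errs by at least half the distance between the two target values, with probability at least $1/3$, under $P_+$ or under $P_-$.

It remains to bound these distances. Choose $x_0$ with $\psi(x_0)\ne0$, and put $x_n=2^{-\nu}x_0$. For large $n$,
\begin{align}
|f_+(x_n)-f_-(x_n)|&=2d_\nu4^{-\nu}|B(x_n)\psi(x_0)|\ge c4^{-\nu},\label{eq:sep}\\
|F_+(0)-F_-(0)|&=2d_\nu8^{-\nu}\Big|\int_0^\infty B(2^{-\nu}x)\psi(x)\,dx\Big|\ge c8^{-\nu}.\notag
\end{align}
Since $2^{-\nu}\ge c\delta_n$, the theorem follows.
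\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
We have the identity
\[
(1-\widehat F_n)(\hat r_n-r)=\hat f_n-f+r(\widehat F_n-F).
\]
Under (A4)(i), $r\le L\|f\|$ on $[-1,1]$. On the same interval, $1/(2L)\le1-\widehat F_n\le1$ once $\|\widehat F_n-F\|\le1/(2L)$. So Theorem \ref{th1}(ii) gives (i), and Theorems \ref{th1}(i) and \ref{th2}(ii) give (ii). The bias bounds, \eqref{eq:band} and the bound on $E\Delta_n$ are uniform on $\mathcal P$, which gives the upper bound in (iii).

For the lower bound, use $P_\pm$ from the preceding proof. Since $\|F_+-F_-\|\le C8^{-\nu}$ and $F_\pm(x_n)\to1/2$, \eqref{eq:sep} shows that the two hazard rates differ at $x_n$ by at least $c4^{-\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
As $\theta_n$ maximizes $\hat f_n$, condition (A4)(ii) gives
\[
\min\{(\theta_n-\theta)^2,1\}\le L\big(f(\theta)-f(\theta_n)\big)\le2L\|\hat f_n-f\|.
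\]
This proves (i) and the upper bound in (iii).

For $P_\pm$ we have $f_-(x)=f_+(-x)$, so $\theta_-=-\theta_+$. Also $f_+'(0)=d_\nu2^{-\nu}\psi'(0)$, $f_+'(\theta_+)=0$ and $\|f_+''\|\le L_0$. Thus $|\theta_+-\theta_-|\ge c2^{-\nu}$, which gives the lower bound in (iii).

For (ii), take $\tau=0$ and $a_\ell=2^{-\ell/2}$, so that $f=f_0$ and $\theta=0$. The function $w_n=\bar p_n-f_0$ is odd. Since $|q_\ell(x)-q_\ell(y)|\le C\min(1,2^\ell|x-y|)$, it satisfies
\[
|w_n(x)-w_n(y)|\le C|x-y|^{1/2},\qquad|w_n(x)|\le C|x|^{1/2}.
\]
Integration by parts and the first bound in \eqref{eq:frozen} therefore give, almost surely,
\[
\|\hat f_n-\bar p_n\|\le C\sqrt{\frac{\log n}{nh_n^2}}+Ch_n^{1/2}=o(2^{-\nu/2}).
\]
The second bound in \eqref{eq:frozen} gives $|\int\psi_\nu w_n|\ge c2^{-3\nu/2}$. For a large constant $C_1$, the region $|x|>C_12^{-\nu}$ contributes less than half of this lower bound, because $|w_n(x)|\le C|x|^{1/2}$. So some $z_n$ with $|z_n|\le C_12^{-\nu}$ has $|w_n(z_n)|\ge c2^{-\nu/2}$. By oddness we may assume that $w_n(z_n)>0$. Comparing $\hat f_n$ at $\theta_n$ and at $z_n$, we get
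\[
f_0(0)+C|\theta_n|^{1/2}\ge\bar p_n(\theta_n)\ge\bar p_n(z_n)-o(2^{-\nu/2})\ge f_0(0)-C4^{-\nu}+(c-o(1))2^{-\nu/2}.
\]
Hence $|\theta_n|\ge c2^{-\nu}\ge c\delta_n$ for all large $n$, almost surely.
\end{proof}

\end{document}
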